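# Optimal Dimension Bounds on Large Deviations of First Passage Times in Quantum Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how unlikely a large fluctuation of a first passage time (FPT) can be made with a quantum system of $d$ levels. For irreducible quantum Markov processes, and for counts of any subset of their jumps, we prove: (i) a lower bound on the moment generating function of the FPT in terms of its mean and of $d$, for every threshold and initial state; (ii) that the FPT rate function at $\tau$ times the mean waiting time is at most $d\,\mathcal I_{\rm q}(\tau)$, where $\mathcal I_{\rm q}$ is a universal function built from complete elliptic integrals; (iii) that for each fixed $\tau$ this bound is attained up to $O(\sqrt{d\log d})$ by reset processes with one jump operator; and (iv) that the decay rate of dark periods times the longest mean waiting time is at most $4d$, with the constant $4$ optimal. For classical chains the best exponent is known to be $d(\tau-1-\log\tau)$. For fixed $\tau\neq1$ the quantum gain therefore converges to a finite factor as $d\to\infty$. This factor tends to $2$ as $\tau\to0$, tends to $4$ as $\tau\to\infty$, and diverges as $\tau\to1$.

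## 1 Introduction and Summary of Results

A continuously monitored open system produces clicks at random times. If only the clicks in a set $\mathfrak A$ of channels are counted, the first passage time (FPT) $T_{\mathfrak A}(k)$ is the time of the $k$-th count. Its fluctuations measure how regular the system is as an emitter or as a clock.

Bakewell-Smith, Girotti, Guţă and Garrahan [1] established a large deviation principle (LDP) for $T_{\mathfrak A}(k)/k$, with a rate function $I_{\mathfrak A}$ vanishing at the mean waiting time $\langle t_{\mathfrak A}\rangle$. They bounded $I_{\mathfrak A}$ from below using spectral gaps and the longest mean waiting time $\beta$. Bounds from above are provided by uncertainty relations, which involve the activity or the entropy production for classical chains [2, 3], and model-dependent quantities for quantum reset processes [4]. Here we consider the family of all these rate functions and ask for its upper envelope: *how large can $I_{\mathfrak A}(\tau\langle t_{\mathfrak A}\rangle)$ be, if nothing is fixed except the dimension $d$?*

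For classical chains the answer follows from the extremality of the Erlang law, proved by Aldous and Shepp [5] for the variance and by O'Cinneide [6] for all convex functionals. A related bound for currents is in [7]. The quantum dimension bounds that we know of concern the variance. Woods et al. [8] showed that the squared mean of a waiting time divided by its variance, which is at most $d$ classically, can grow as $d^{2-\eta}$ for every $\eta>0$. Yang and Renner [9] proved an upper bound of order $d^2$ for a single tick, and Olamaei et al. [10] recently studied the optimisation in discrete time and in small dimensions. These results do not determine large deviation exponents. In particular they leave open whether the quadratic quantum advantage extends to rare events. We show that it does not, and we compute the advantage that remains.

Our results hold for irreducible dynamics, and are expressed through the functions

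$$
\kappa(y)=\frac1{4\cosh^2(y/2)},\qquad \kappa_a(y)=\sum_{n\in\mathbb Z}\kappa(y+na)\quad(a>0),
$$

$$
\phi(a)=\frac1{\kappa_a(0)},\qquad \phi(-a)=-\frac1{\kappa_a(a/2)},\qquad\phi(0)=0,\tag{1}
$$

$$
\mathcal I_{\rm q}(\tau)=\sup_{h\in\mathbb R}\{\tau\phi(h)-h\}\qquad(\tau>0).\tag{2}
$$

They can be summarised as follows.

(i) For every threshold $k$, every initial state $\rho$, and every $u$ below the decay rate $\overline\lambda$ of dark periods (Theorem 2),

$$
\frac{u\,\mathbb E_\rho[T_{\mathfrak A}(k)]}{kd}\le\phi\left(\frac{\log\mathbb E_\rho[e^{uT_{\mathfrak A}(k)}]}{kd}\right).
$$

(ii) For every $d$ and every $\tau>0$ (Theorem 3),

$$
I_{\mathfrak A}(\tau\langle t_{\mathfrak A}\rangle)\le d\,\mathcal I_{\rm q}(\tau).
$$

The waiting times may be correlated, and any number of jumps may go uncounted.

(iii) For each fixed $\tau$, the supremum of the left side over processes of dimension at most $d$ equals $d\,\mathcal I_{\rm q}(\tau)-O(\sqrt{d\log d})$ (Theorem 4). Reset processes with one jump operator achieve this.

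(iv) The inequality $\overline\lambda\ge1/\beta$ of [1] has the converse $\overline\lambda\le4d/\beta$, and the constant $4$ cannot be lowered (Corollary 6).

The upper bounds combine an infinitesimal form of Choi's inequality for inverses [11] with an extremal property of equally spaced points on a circle. Properties of the latter kind, and their proof by counting zeros, come from the theory of best quadrature formulas [12, 13]. We prove the one-sided version we need, without claiming it as new. The matching examples use a moving wave packet, as do the clocks of [8], but their generator is chosen to obey an exact exponential identity.

Section 2 recalls the classical case. Section 3 contains the quantum results and examples, and Section 4 concludes. The proofs are in the Appendices.

## 2 Dimension Bounds for FPTs in Classical Markov Processes

Consider an irreducible continuous-time chain with $d$ states and a nonempty set $\mathfrak A$ of allowed transitions. The pair formed by the state and the current count is again a Markov chain, so $T_{\mathfrak A}(k)$ is the absorption time of a chain with $kd$ transient states. We can therefore apply the following known result.

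**Proposition 1** (O'Cinneide [6]). *Let $T$ be the absorption time of a continuous-time chain with $N$ transient states. Let $Z$ be a sum of $N$ i.i.d. exponential variables with $\mathbb E[Z]=\mathbb E[T]$. Then $\mathbb E[f(T)]\ge\mathbb E[f(Z)]$ for every convex function $f$.*

Taking $f(t)=e^{ut}$ gives statement (i) above with $1-e^{-h}$ in place of $\phi(h)$. Letting $k\to\infty$ gives

$$
I_{\mathfrak A}(\tau\langle t_{\mathfrak A}\rangle)\le d\,\mathcal I_{\rm c}(\tau),\qquad\mathcal I_{\rm c}(\tau)=\tau-1-\log\tau .\tag{3}
$$

Equality holds for a unidirectional cycle with equal rates and one counted transition. Taking instead $k=1$ gives $\beta\overline\lambda\le d$, with $\beta$ and $\overline\lambda$ defined as in the next section.

## 3 Dimension Bounds for FPTs of Quantum Counting Processes

### 3.1 Preliminaries and Notation

The system has Hilbert space $\mathbb C^d$, a Hamiltonian $H$ and finitely many jump operators $L_i$. The generator in the Heisenberg picture is

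$$
\mathcal L(x)=G^*x+xG+\sum_iL_i^*xL_i,\qquad G=-\mathrm iH-\frac12\sum_iL_i^*L_i .
$$

For a set $\mathfrak A$ of channels, let $\mathcal J_{\mathfrak A}(x)=\sum_{i\in\mathfrak A}L_i^*xL_i$ and $\mathcal L_\infty=\mathcal L-\mathcal J_{\mathfrak A}$. A subscript $*$ denotes the dual map acting on states. The following assumption is in force throughout.

**Hypothesis 1** (Irreducibility). *No subspace other than $\{0\}$ and $\mathbb C^d$ is invariant under $G$ and all the $L_i$. Equivalently, the stationary state is unique and strictly positive. In addition, $\mathcal J_{\mathfrak A}\ne0$.*

Define

$$
\overline\lambda=-\max\{\Re z:z\in{\rm Sp}(\mathcal L_\infty)\},\qquad\beta=\max_\rho\mathbb E_\rho[T_{\mathfrak A}(1)],
$$

and, for $u<\overline\lambda$, the completely positive map $\Psi_u=-(u+\mathcal L_\infty)^{-1}\mathcal J_{\mathfrak A}$. We use the following facts from [1, Lemma 9, Theorem 10 and its proof]. One has $\overline\lambda\ge1/\beta>0$. For $u<\overline\lambda$ and every state $\rho$,

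$$
\mathbb E_\rho[e^{uT_{\mathfrak A}(k)}]={\rm tr}\big(\rho\,\Psi_u^k(\mathbf 1)\big),\qquad\lim_{k\to\infty}\frac1k\log\mathbb E_\rho[e^{uT_{\mathfrak A}(k)}]=\Lambda(u),\tag{4}
$$

where $\Lambda(u)$ is the logarithm of the spectral radius of $\Psi_u$. The function $\Lambda$ is smooth and convex, and $\Lambda'(0)=\langle t_{\mathfrak A}\rangle$. Finally, $T_{\mathfrak A}(k)/k$ satisfies an LDP with rate function

$$
I_{\mathfrak A}(t)=\sup_{u<\overline\lambda}\{ut-\Lambda(u)\}.\tag{5}
$$

Since the functions converging in (4) are convex, we also have $\mathbb E_\rho[T_{\mathfrak A}(k)]/k\to\langle t_{\mathfrak A}\rangle$.

*Remark.* The first arXiv version of [1] proves the steepness of $\Lambda$ by taking the eigenvalue $-\overline\lambda$ to be semisimple, which fails in the example of Section 3.3.1. The LDP is unaffected. Indeed $\Psi_u(\mathbf 1)=\mathbf 1-u(u+\mathcal L_\infty)^{-1}(\mathbf 1)$ has norm at least $u/(\overline\lambda-u)$ for $0<u<\overline\lambda$. The compactness argument of [1] then gives $\Lambda(u)\to\infty$ as $u\uparrow\overline\lambda$, and steepness follows from convexity.

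### 3.2 Results on Quantum Markov Processes

#### 3.2.1 Bound on the Moment Generating Function

**Theorem 2** (Finite thresholds). *Assume Hypothesis 1. For every $k\ge1$, every state $\rho$ and every $u<\overline\lambda$,*

$$
\frac{u\,\mathbb E_\rho[T_{\mathfrak A}(k)]}{kd}\le\phi\left(\frac{\log\mathbb E_\rho[e^{uT_{\mathfrak A}(k)}]}{kd}\right).
$$

The proof is in Appendix A. With $h$ in place of $\phi(h)$ this would be Jensen's inequality, which is an equality for a deterministic time. The gap $h-\phi(h)$ is positive for $h\neq0$, and it measures the randomness that finite dimension forces on the FPT.

#### 3.2.2 The Envelope of the Rate Functions

**Theorem 3** (Upper bound). *Assume Hypothesis 1. For every $\tau>0$,*

$$
I_{\mathfrak A}(\tau\langle t_{\mathfrak A}\rangle)\le d\,\mathcal I_{\rm q}(\tau).
$$

The proof is in Appendix A. The function $I_{\mathfrak A}$ is thus finite, and hence continuous, on $(0,\infty)$. The LDP then gives, for $\tau>1$,

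$$
\mathbb P_\rho\big(T_{\mathfrak A}(k)\ge\tau k\langle t_{\mathfrak A}\rangle\big)\ge e^{-kd\,\mathcal I_{\rm q}(\tau)-o(k)},
$$

and the same bound holds for the lower tail when $\tau<1$. Read in reverse, the theorem says that any value of the rate function at $\tau\neq1$ certifies a minimal dimension.

**Theorem 4** (Optimality). *For every $\tau>0$ there is a constant $C_\tau$ with the following property. For every $d\ge2$ there is a process of dimension at most $d$, satisfying Hypothesis 1 and having a single jump operator of rank one, for which*

$$
I_{\mathfrak A}(\tau\langle t_{\mathfrak A}\rangle)\ge d\,\mathcal I_{\rm q}(\tau)-C_\tau\sqrt{d\log d}.
$$

The proof is in Appendix B. These processes have independent waiting times after the first click. So for fixed $\tau$ and to leading order in $d$, nothing is gained from correlated waiting times, from further channels, or from uncounted jumps.

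**Proposition 5** (Shape of the envelope).

1. *The function $\phi$ is continuous, $\phi<4$, and $\phi(h)<h$ for $h\ne0$. For $\tau\ne1$ the supremum in (2) is finite, positive, and attained at some $h\ne0$. Moreover $\mathcal I_{\rm q}(1)=0$.*
2. *Let $K,E$ be the complete elliptic integrals with parameter $z\in(0,1)$, let $K'=K(1-z)$, and put $a=2\pi K'/K$. Then*
$$
\phi(a)=\frac{\pi^2}{KE},\qquad\phi(-a)=-\frac{\pi^2}{K\,(E-(1-z)K)}.
$$
3. *One has*
$$
\begin{aligned}
\mathcal I_{\rm q}(\tau)&=2\log(4/\tau)-2+o(1)&&(\tau\to0),\\
\mathcal I_{\rm q}(\tau)&=4\tau-\log(32\tau)-1+o(1)&&(\tau\to\infty),\\
\mathcal I_{\rm q}(1+\delta)&\sim\frac{2\pi^2|\delta|}{\log(1/|\delta|)}&&(\delta\to0).
\end{aligned}
$$

The proof is in Appendix C. By (3) and Theorems 3 and 4, for fixed $\tau\ne1$ the ratio of the best quantum exponent to the best classical one converges to $\mathcal I_{\rm q}(\tau)/\mathcal I_{\rm c}(\tau)$ as $d\to\infty$. This ratio tends to $2$ for very early passages and to $4$ for very late ones. It diverges only as $\tau\to1$, where $\mathcal I_{\rm c}$ is quadratic and $\mathcal I_{\rm q}$ is linear up to a logarithm. Numerically, $\mathcal I_{\rm q}(1/2)\approx1.68$ and $\mathcal I_{\rm q}(2)\approx3.01$, against the classical values $0.19$ and $0.31$.

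#### 3.2.3 A Converse to the Tail Bound

Theorem 15 of [1] gives $I_{\mathfrak A}(t)\ge t/\beta-1-\log(t/\beta)$ for $t>\beta$. The next result shows how much this estimate can lose in the far tail.

**Corollary 6.** *Under Hypothesis 1,*

$$
\beta\overline\lambda\le4d,\qquad\text{and}\qquad I_{\mathfrak A}(t)\le\frac{4d\,t}\beta\quad\text{for }t\ge\langle t_{\mathfrak A}\rangle .
$$

*For every $d$ there is a process of dimension $d$ with $\beta\overline\lambda\ge x_d$, where $x_d=4d-O(d^{1/3})$ is the largest zero of the Laguerre polynomial of degree $d$.*

The inequalities are proved in Appendix A, and the example is the first one below.

### 3.3 Examples

Both examples rely on Lemma 10 of Appendix B. It states that if $f$ is a matrix element of a $d$-dimensional semigroup and $\int_0^\infty|f|^2dt=1$, then $|f|^2$ is the waiting time density of a reset process with at most $d$ levels.

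#### 3.3.1 The Laguerre Emitter

Let $P_d$ be the Laguerre polynomial of degree $d$, and let

$$
f(t)=c\,e^{-t/2}\,\frac{P_d(t)}{t-x_d},
$$

with $c$ a normalising constant. The translates of $f$ span the functions $e^{-t/2}p(t)$ with $\deg p<d$. The process of Lemma 10 therefore has dimension $d$, its $G$ has the single eigenvalue $-1/2$, and $\overline\lambda=1$.

Since $P_d$ is orthogonal to polynomials of lower degree, $\int_0^\infty(t-x_d)|f|^2dt=0$. Hence $\beta\ge\langle t_{\mathfrak A}\rangle=x_d$. The asymptotics of $x_d$ is classical [14, §6.32]. Already for $d=2$ one has $x_2=2+\sqrt2$, which exceeds the classical limit $2$.

#### 3.3.2 Two Conjugate Chains

Fix $a>0$ and define $d\times d$ Toeplitz matrices by $A^\pm_{ij}=g^\pm_{i-j}$, where $g_0^+=-\frac12$, $g_0^-=0$, and

$$
g_n^+=\frac1{e^{an}-1},\qquad g_n^-=\frac1{2\sinh(an/2)}\qquad(n\neq0).\tag{6}
$$

The matrix $A^-$ is antisymmetric. All entries of $A^++(A^+)^{\mathsf T}$ equal $-1$, so this matrix is negative semidefinite. Thus both $A^+$ and $A^-$ generate contraction semigroups. With $\Delta={\rm diag}(e^{aj/2})_{j=1}^d$, a comparison of entries gives

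$$
\Delta A^+\Delta^{-1}=A^--\tfrac12\mathbf 1.\tag{7}
$$

Contractivity of either semigroup therefore yields an exponential estimate for the other. Under $A^+$ the amplitude for crossing the chain late is exponentially small, and under $A^-$ the amplitude for crossing it early is exponentially small. Appendix B shows that a wave packet with alternating signs travels at speed $\kappa_a(0)$ under $A^+$ and at speed $\kappa_a(a/2)$ under $A^-$. These are exactly the constants in (1), which is why Theorem 3 is sharp.

## 4 Conclusions

To leading order in the dimension, we have determined the largest FPT rate function that a quantum counting process can have at any fixed multiple of its mean waiting time. As in the classical case it is linear in $d$, and the Erlang rate function is replaced by the elliptic envelope $\mathcal I_{\rm q}$.

The upper bounds hold for every $d$, but their optimality is asymptotic, and the exact envelope for a given $d$ remains open. So does the question of whether $x_d$ is the exact maximum of $\beta\overline\lambda$. Theorem 2 gives no bound on the variance, because $h-\phi(h)$ vanishes to all orders at $h=0$. Finally, our extremal processes depend on $\tau$, whereas one classical cycle is extremal for all $\tau$. It would be interesting to know which sets of deviations a single quantum system can suppress optimally at the same time.

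## Appendix A Upper Bounds

### A.1 An Operator Inequality

**Lemma 7.** *For positive definite matrices $A$ and $B$,*

$$
\mathcal L_\infty(A^{-1})+\mathcal J_{\mathfrak A}(B^{-1})\ge-A^{-1}\big(\mathcal L_\infty(A)+\mathcal J_{\mathfrak A}(B)\big)A^{-1}.
$$

*Proof.* Put $B_i=B$ for $i\in\mathfrak A$ and $B_i=A$ otherwise. The left side minus the right side equals

$$
(G+G^*)A^{-1}+A^{-1}(G+G^*)+\sum_i\big(L_i^*B_i^{-1}L_i+A^{-1}L_i^*B_iL_iA^{-1}\big).
$$

Since $G+G^*=-\sum_iL_i^*L_i$, this is

$$
\sum_i(L_i-B_iL_iA^{-1})^*B_i^{-1}(L_i-B_iL_iA^{-1})\ge0.\qquad\square
$$

### A.2 An Extremal Problem on the Circle

Fix $\ell>0$ and let $\mathbb T=\mathbb R/\ell\mathbb Z$. Zeros are counted on $\mathbb T$ and with multiplicity.

**Lemma 8.** *Let $\eta$ be a real measure on $\mathbb T$ consisting of exactly $m\ge1$ atoms, and let $g=\kappa_\ell*\eta$. Then:*

*(a) for every $M\in\mathbb R$, the function $g-M$ has at most $2m$ zeros;*

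*(b) the function $g$ has at most $m$ zeros.*

*Proof.* (a) The function $g$ extends to an elliptic function with periods $\ell$ and $2\pi\mathrm i$. It has exactly $m$ double poles in a period cell, so it takes every value $2m$ times there.

(b) Lift the atoms to an increasing sequence $(y_j)_{j\in\mathbb Z}$ with masses $c_j\neq0$, and put

$$
g_n(y)=\sum_jc_j\,\kappa(y-y_j)^n,
$$

so that $g_1=g$. From $\kappa'=-\kappa\tanh(y/2)$ and $\tanh^2(y/2)=1-4\kappa$ one finds

$$
(n-\partial)(n+\partial)g_n=2n(2n+1)\,g_{n+1}.
$$

We have $(n\pm\partial)F=\pm e^{\mp ny}(e^{\pm ny}F)'$. By Rolle's theorem, these operators do not decrease the number of zeros of a nonzero periodic analytic function $F$. It therefore suffices to show that, for large $n$, the function $g_n$ has at most one zero in each interval $[y_j,y_{j+1}]$.

On this interval put $P=\kappa(y-y_j)^n$ and $Q=\kappa(y-y_{j+1})^n$. The inequality $\cosh(s+s')\ge\cosh s\cosh s'$ for $s,s'\geq0$ shows that the term of index $i<j$ is at most $|c_i|\,(4\kappa(y_j-y_i))^nP$ in modulus. A similar estimate with $Q$ holds for $i>j+1$. Hence, uniformly as $n\to\infty$,

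$$
\begin{aligned}
g_n&=c_jP+c_{j+1}Q+o(P+Q),\\
g_n'/n&=-c_jP\tanh\tfrac{y-y_j}2+c_{j+1}Q\tanh\tfrac{y_{j+1}-y}2+o(P+Q).
\end{aligned}
$$

At a zero of $g_n$ the first line gives $P=O(Q)$. The second line then gives

$$
g_n'/n=c_{j+1}Q\left(\tanh\tfrac{y-y_j}2+\tanh\tfrac{y_{j+1}-y}2+o(1)\right).
$$

The sum of the two hyperbolic tangents is bounded below by a positive constant. So at every zero in the interval, $g_n'$ is nonzero and has the sign of $c_{j+1}$. There is thus at most one zero, and it is simple. $\square$

**Lemma 9.** *Let $\nu$ be a probability measure on $\mathbb T$ with at most $N$ support points, and let $a=\ell/N$. Then*

$$
\max_{\mathbb T}\kappa_\ell*\nu\ge\frac{\kappa_a(0)}N,\qquad\min_{\mathbb T}\kappa_\ell*\nu\le\frac{\kappa_a(a/2)}N .
$$

*Proof.* The case $N=1$ is immediate, so let $N\ge2$. Let $w$ be either $\kappa_\ell$ or $-\kappa_\ell$. The set of admissible measures is compact, so $\max(w*\nu)$ attains a minimal value $M$. It suffices to show that $M$ is attained by a uniform measure on $N$ equally spaced points, since for such a measure $\kappa_\ell*\nu$ is a translate of $\kappa_a/N$.

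*Step 1: a dual measure.* Let $\nu=\sum_{i=1}^mp_i\delta_{y_i}$ be a minimiser, with distinct $y_i$ and all $p_i>0$. Let $F=w*\nu$ and $Z=\{F=M\}$. By Lemma 8(a), $Z$ has at most $m$ points. If $m<N$, fix a point $y_0$ outside the support of $\nu$. Consider the convex cone of functions

$$
V=\sum_{i=1}^m\big(\alpha_iw(\cdot-y_i)+\gamma_iw'(\cdot-y_i)\big)+\alpha_0\big(w(\cdot-y_0)-F\big),
$$

where $\sum_{i=1}^m\alpha_i=0$ and $\alpha_0\ge0$. The last term is omitted if $m=N$. For small $s>0$ the measure

$$
\nu_s=(1-s\alpha_0)\sum_{i=1}^m(p_i+s\alpha_i)\,\delta_{y_i-s\gamma_i/p_i}+s\alpha_0\delta_{y_0}
$$

is admissible, and $w*\nu_s=F+sV+O(s^2)$ uniformly. By minimality, no $V$ is strictly negative on all of $Z$. Separating the cone from the negative orthant of $\mathbb R^Z$, we obtain a probability measure $\mu$ on $Z$ with $\int V\,d\mu\ge0$ for all $V$.

Put $\tilde F=w*\mu$. As $w$ is even, this condition says that $\tilde F'(y_i)=0$ for $1\le i\le m$ and that the values $\tilde F(y_i)$ all coincide. Their common value is $\int\tilde F\,d\nu=\int F\,d\mu=M$. If $m<N$, it also says that $\tilde F(y_0)\ge M$.

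Thus $\tilde F-M$ has $m$ multiple zeros. By Lemma 8(a), $\mu$ has exactly $m$ atoms, and these zeros are exactly double and are the only ones. So $\tilde F-M$ does not change sign. Its mean over $\mathbb T$ equals that of $F-M$, which is negative. Hence $\tilde F<M$ outside the support of $\nu$, and this forces $m=N$.

The situation is now symmetric. Both $\nu$ and $\mu$ are minimisers with $N$ atoms, and the convolution of $w$ with either one is maximal exactly on the support of the other.

*Step 2: comparison with a translate.* Let $c$ be the smallest gap between consecutive atoms of $\nu$. After exchanging $\nu$ and $\mu$ if necessary, we may assume that all gaps between consecutive points $z_j$ of $Z$ are at least $c$. Put

$$
D(y)=F(y+c)-F(y)=(w*\eta)(y),
$$

where $\eta$ is the difference between the translate of $\nu$ by $-c$ and $\nu$. These two measures share a support point, so $\eta$ has at most $2N-1$ atoms. We claim that $D$ has at least $2N$ zeros.

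If $z_{j+1}-z_j=c$, then $D(z_j)=D'(z_j)=0$. This proves the claim when all gaps equal $c$. If $z_{j+1}-z_j>c$, then $D(z_j)<0<D(z_{j+1}-c)$.

When some gap exceeds $c$, split $Z$ into maximal runs $z_p,\dots,z_q$ of points with spacing $c$. For such a run,

$$
D(z_p-c)>0,\qquad D(z_q)<0,\qquad D(z_{q+1}-c)>0.
$$

The number of zeros in $(z_p-c,z_q)$ is odd and at least $2(q-p)$, hence at least $2(q-p)+1$. There is a further zero in $(z_q,z_{q+1}-c)$. Each run thus contributes twice its number of points. The intervals belonging to different runs are disjoint, and the claim follows.

By Lemma 8(b), $\eta=0$. So $\nu$ is invariant under translation by its smallest gap, and is therefore uniform on $N$ equally spaced points. $\square$

### A.3 Proof of Theorem 2

The case $u=0$ is trivial, so let $u\ne0$. Write $T=T_{\mathfrak A}(k)$ and $\mathsf m=\mathbb E_\rho[e^{uT}]$. Note that $\log\mathsf m$ has the sign of $u$. For $0\le n\le k$ define

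$$
X_n=\Psi_u^{k-n}(\mathbf 1),\qquad\rho_n=(\Psi_{0*})^n(\rho),\qquad\sigma_n=-\mathcal L_{\infty*}^{-1}(\rho_n)\ge0 .
$$

The $\rho_n$ are states, because $\Psi_0(\mathbf 1)=\mathbf 1$. By (4), each $X_n$ is positive definite and ${\rm tr}(\rho X_0)=\mathsf m$. For $n<k$ the definitions give

$$
\mathcal L_\infty(X_n)+\mathcal J_{\mathfrak A}(X_{n+1})=-uX_n,\qquad\mathcal L_{\infty*}(\sigma_n)=-\rho_n,\qquad\mathcal J_{\mathfrak A*}(\sigma_n)=\rho_{n+1}.\tag{8}
$$

Differentiating the first identity in (4) at $u=0$ gives $\sum_{n<k}{\rm tr}\,\sigma_n=\mathbb E_\rho[T]$. We can therefore define a probability measure $\nu$ on $\mathbb R$ by

$$
\int f\,d\nu=\frac1{\mathbb E_\rho[T]}\sum_{n=0}^{k-1}{\rm tr}\big(\sigma_nf(\log X_n)\big).
$$

It has at most $N=kd$ support points. This is the only place where the dimension enters.

For $p>0$ let $F_p(x)=p/(p+x)$. Apply Lemma 7 to $A=p+X_n$ and $B=p+X_{n+1}$. Using $\mathcal L(\mathbf 1)=0$ and (8), we get

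$$
\mathcal L_\infty(F_p(X_n))+\mathcal J_{\mathfrak A}(F_p(X_{n+1}))\ge u\,pX_n(p+X_n)^{-2}=u\,\kappa(\log p-\log X_n).
$$

Take the trace against $\sigma_n$. By (8), the left side becomes ${\rm tr}(\rho_{n+1}F_p(X_{n+1}))-{\rm tr}(\rho_nF_p(X_n))$. Summing over $n<k$ and using $X_k=\mathbf 1$ gives

$$
F_p(1)-{\rm tr}(\rho F_p(X_0))\ge u\,\mathbb E_\rho[T]\,(\kappa*\nu)(\log p).
$$

Since $F_p$ is convex, ${\rm tr}(\rho F_p(X_0))\ge F_p(\mathsf m)=F_{p/\mathsf m}(1)$. Hence

$$
F_p(1)-F_{p/\mathsf m}(1)\ge u\,\mathbb E_\rho[T]\,(\kappa*\nu)(\log p).
$$

Now set $p=e^y\mathsf m^j$ and sum over $j\in\mathbb Z$. The left side telescopes, and $F_p(1)$ tends to $0$ as $p\to0$ and to $1$ as $p\to\infty$. With $\ell=|\log\mathsf m|$ we obtain

$$
{\rm sgn}(u)\ge u\,\mathbb E_\rho[T]\,(\kappa_\ell*\nu)(y)\qquad\text{for all }y\in\mathbb R.
$$

Let $a=\ell/N$ and apply Lemma 9 to the projection of $\nu$ on $\mathbb T$. If $u>0$, choosing $y$ to maximise $\kappa_\ell*\nu$ gives $u\,\mathbb E_\rho[T]\le N/\kappa_a(0)$. If $u<0$, choosing $y$ to minimise it gives $|u|\,\mathbb E_\rho[T]\ge N/\kappa_a(a/2)$. By (1), these are the two cases of the theorem. $\square$

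### A.4 Proof of Theorem 3 and Corollary 6

Let $k\to\infty$ in Theorem 2. By (4) and the continuity of $\phi$,

$$
u\langle t_{\mathfrak A}\rangle\le d\,\phi(\Lambda(u)/d)\qquad(u<\overline\lambda).
$$

With $h=\Lambda(u)/d$ it follows that

$$
u\tau\langle t_{\mathfrak A}\rangle-\Lambda(u)\le d\,(\tau\phi(h)-h)\le d\,\mathcal I_{\rm q}(\tau).
$$

Taking the supremum over $u$ proves Theorem 3.

For the corollary, apply Theorem 2 with $k=1$ and a state attaining $\beta$. As $\phi<4$, we get $u\beta<4d$ for all $0<u<\overline\lambda$, so $\beta\overline\lambda\le4d$.

Now let $t\ge\langle t_{\mathfrak A}\rangle$. By convexity, $\Lambda(u)\ge u\langle t_{\mathfrak A}\rangle$. Hence $ut-\Lambda(u)$ is at most $0$ for $u\le0$, and at most $\overline\lambda t$ for $0<u<\overline\lambda$. Therefore $I_{\mathfrak A}(t)\le\overline\lambda t\le4dt/\beta$. $\square$

## Appendix B Optimality

### B.1 Realising a Waiting Time Density

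The following is the standard shift model for a dissipative operator [15].

**Lemma 10.** *Let $f(t)=\langle\psi',e^{tA}\psi\rangle$ with $A\in M_d(\mathbb C)$, and suppose that $\int_0^\infty|f|^2dt=1$. There is a process of dimension at most $d$, satisfying Hypothesis 1 and having a single jump operator of rank one, whose waiting times from the reset state are i.i.d. with density $|f|^2$. If $\int_0^\infty e^{ut}|f|^2dt<\infty$, then $u<\overline\lambda$ and $\Lambda(u)$ is the logarithm of this integral.*

*Proof.* Let $\mathcal V\subset L^2(0,\infty)$ be the span of the translates $f(\cdot+s)$, $s\ge0$. Its elements have the form $\langle\psi',e^{tA}\xi\rangle$, so $\dim\mathcal V\le d$. Define operators on $\mathcal V$ by

$$
Gg=g',\qquad Lg=g(0)f .
$$

Then $e^{sG}g=g(\cdot+s)$. Differentiating $\|e^{sG}g\|^2=\int_s^\infty|g|^2dt$ at $s=0$ gives $G+G^*=-L^*L$. Thus $G=-\mathrm iH-\frac12L^*L$ for a self-adjoint $H$. Every jump resets the state to $f$, and the waiting time density from this state is $\|Le^{tG}f\|^2=|f(t)|^2$.

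A nonzero subspace invariant under $G$ and $L$ is invariant under translations, so it contains some $g$ with $g(0)\ne0$. It then contains $f$, and hence equals $\mathcal V$. This proves irreducibility.

Here $\mathcal L_\infty(x)=G^*x+xG$, so $\overline\lambda=-2\max\{\Re z:z\in{\rm Sp}(G)\}$. If $e^{ut}|f|^2$ is integrable, then so is $e^{ut}|g|^2$ for every $g\in\mathcal V$. Applying this to the eigenvectors $e^{zt}$ of $G$ gives $u<\overline\lambda$. The formula for $\Lambda$ follows from (4) and independence. $\square$

### B.2 Transport Along the Chains

Fix $h\ne0$, and write $a=|h|$ and $\epsilon={\rm sgn}\,h$. Constants in $O(\cdot)$ may depend on $h$ but not on $d$.

**Lemma 11.** *For all large $d$ there are a function $f(t)=\langle\psi',e^{tA}\psi\rangle$ with $A\in M_d(\mathbb C)$, and numbers*

$$
t_0=d\,|\phi(h)|+O(\sqrt d),\qquad b=hd+O(\sqrt d),
$$

*such that $|f(t)|^2\le\min\{1,e^{b-\epsilon t}\}$ for all $t\ge0$, and $|f(t)|\ge\frac12$ for $t\in[t_0-1,t_0]$.*

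*Proof.* Let $A=A^\epsilon$ and $g_n=g_n^\epsilon$ be as in (6). Put $v=1/|\phi(h)|$ and $W=\sqrt d$. Fix a nonzero smooth real function $\chi$ supported in $[-1,1]$. For $W+1\le x\le d-W$ define

$$
\xi_x(y)=\chi\Big(\frac{y-x}W\Big),\qquad\psi_x(j)=(-1)^j\xi_x(j)\quad(1\le j\le d).
$$

Then $\|\psi_x\|^2=W\int\chi^2+O(1)$. Writing $\xi=\xi_x$, which is supported in $[1,d]$, we have

$$
(A\psi_x)(i)=(-1)^i\sum_{n\in\mathbb Z}(-1)^ng_n\,\xi(i-n).
$$

*Step 1: the velocity.* We claim that, uniformly in $i$ and $x$,

$$
\sum_{n\in\mathbb Z}(-1)^ng_n\,\xi(i-n)=v\,\xi'(i)+O(W^{-3}).\tag{9}
$$

Let $\tilde g$ be the odd sequence that agrees with $g$ for $n\ge1$. It decays exponentially, so by Taylor's formula its contribution to the left side of (9) is

$$
-2\xi'(i)\sum_{n\ge1}(-1)^nn\,g_n+O(W^{-3}).
$$

For $n\ge1$ we have $g_n^-=\sum_{m\ge0}e^{-an(m+1/2)}$ and $g_n^+=\sum_{m\ge1}e^{-anm}$. Also $-\sum_{n\ge1}(-1)^nne^{-ny}=\kappa(y)$ for $y>0$. The coefficient of $\xi'(i)$ is therefore $\kappa_a(a/2)$ if $\epsilon=-1$, and $\kappa_a(0)-\frac14$ if $\epsilon=+1$.

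For $\epsilon=-1$ we have $g=\tilde g$, and (9) follows. For $\epsilon=+1$, the difference $g_n-\tilde g_n$ equals $0$ for $n>0$, equals $-\frac12$ for $n=0$, and equals $-1$ for $n<0$. It contributes

$$
\tfrac12\xi(i)-\sum_{n\ge0}(-1)^n\xi(i+n).\tag{10}
$$

Put $\zeta=\frac12\xi-\frac14\xi'+\frac1{48}\xi'''$. Taylor's formula gives $\zeta(y)+\zeta(y+1)=\xi(y)+O(W^{-4})$, and the error vanishes at all but $O(W)$ integers $y$. The alternating sum in (10) therefore telescopes to $\zeta(i)+O(W^{-3})$. So (10) equals $\frac14\xi'(i)+O(W^{-3})$, which completes the proof of (9).

*Step 2: arrival.* Let $x_0=d-W$, $x_1=W+1$, $x(t)=x_0-vt$ and $t_0=(x_0-x_1)/v$. By (9), for $0\le t\le t_0$,

$$
\Big\|\frac{\rm d}{{\rm d}t}\psi_{x(t)}-A\psi_{x(t)}\Big\|=O(\sqrt d\,W^{-3})=O(1/d).
$$

Since $e^{tA}$ is a contraction and $t_0=O(d)$, Duhamel's formula gives

$$
\|e^{tA}\psi_{x_0}-\psi_{x(t)}\|=O(1)\qquad(0\le t\le t_0).
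$$

This error is negligible, because $\|\psi_x\|$ is of order $d^{1/4}$. Define

$$
f(t)=\frac{\langle\psi_{x_1},e^{tA}\psi_{x_0}\rangle}{\|\psi_{x_1}\|\,\|\psi_{x_0}\|}.
$$

Then $|f|\le1$. For $t\in[t_0-1,t_0]$ we have $\|\psi_{x(t)}-\psi_{x_1}\|=O(W^{-1/2})$. Hence $f(t)=1+o(1)$ uniformly on this interval.

*Step 3: the exponential estimate.* By (7),

$$
e^{tA^+}=e^{-t/2}\Delta^{-1}e^{tA^-}\Delta,\qquad e^{tA^-}=e^{t/2}\Delta e^{tA^+}\Delta^{-1},
$$

and the semigroups on the right are contractions. For $\epsilon=+1$ this gives $|f(t)|^2\le e^{ad-t}$. For $\epsilon=-1$, note that $\psi_{x_1}$ is supported on $j\le2W+1$ and $\psi_{x_0}$ on $j\ge d-2W$. This gives $|f(t)|^2\le e^{t-ad+a(4W+1)}$. In both cases we may take $b=hd+a(4W+1)$. $\square$

### B.3 Proof of Theorem 4

Rate functions are non-negative and $\mathcal I_{\rm q}(1)=0$. After enlarging $C_\tau$, we may therefore assume that $\tau\ne1$ and that $d$ is large. Let $h\ne0$ attain the supremum in (2), and take $f$, $t_0$, $b$ from Lemma 11. Note that $\epsilon t_0=d\,\phi(h)+O(\sqrt d)$.

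For $0<s<1$ define the convex function

$$
\Theta(s)=\log\int_0^\infty e^{\epsilon st}|f(t)|^2dt .
$$

We have $\int_{\mathbb R}e^{sy}\min\{1,e^{b-y}\}\,dy=e^{sb}/(s(1-s))$. The two estimates of Lemma 11 therefore give

$$
\epsilon s\,t_0-3\le\Theta(s)\le sb-\log(s(1-s)).\tag{11}
$$

Let $\theta=\sqrt{(\log d)/d}$ and $R=\sqrt{d\log d}$. Apply Lemma 10 to the normalised function $e^{(\epsilon\theta t-\Theta(\theta))/2}f(t)$, which is a matrix element of the semigroup generated by $A+\epsilon\theta/2$.

By (11), $\Theta(1/d)\le O(\log d)$. By convexity, the mean waiting time of the resulting process satisfies

$$
\epsilon\langle t_{\mathfrak A}\rangle=\Theta'(\theta)\ge\frac{\Theta(\theta)-\Theta(1/d)}{\theta-1/d}\ge\frac{\epsilon\theta t_0-O(\log d)}{\theta-1/d}\ge d\,\phi(h)-O(R).
$$

Take $u=\epsilon(1-2\theta)$. Since $\theta d=R$, it follows that $u\langle t_{\mathfrak A}\rangle\ge d\,\phi(h)-O(R)$. By Lemma 10 and (11), $u<\overline\lambda$ and

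$$
\Lambda(u)=\Theta(1-\theta)-\Theta(\theta)\le(1-\theta)b-\epsilon\theta t_0+O(\log d)\le hd+O(R).
$$

Inserting this value of $u$ in (5) gives

$$
I_{\mathfrak A}(\tau\langle t_{\mathfrak A}\rangle)\ge d\,(\tau\phi(h)-h)-O(R)=d\,\mathcal I_{\rm q}(\tau)-O(R).\qquad\square
$$

## Appendix C Proof of Proposition 5

*Part 1.* The Fourier transform of $\kappa$ is $\pi\omega/\sinh(\pi\omega)$. Poisson summation gives

$$
a\,\kappa_a(y)=1+2\sum_{n\ge1}\frac{2\pi^2n/a}{\sinh(2\pi^2n/a)}\cos\frac{2\pi ny}a .\tag{12}
$$

The coefficients are positive and strictly decreasing in $n$. Hence $a\kappa_a(a/2)<1<a\kappa_a(0)$, which means that $\phi(h)<h$ for $h\neq0$. The bound $\phi<4$ follows from $\kappa_a(0)>\kappa(0)=\frac14$.

The leading terms of (12) as $a\to0$, and of the series defining $\kappa_a$ as $a\to\infty$, give

$$
\begin{aligned}
h-\phi(h)&\sim8\pi^2e^{-2\pi^2/|h|}&&(h\to0),\\
4-\phi(h)&\sim32e^{-h}&&(h\to+\infty),\\
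-\phi(h)&\sim\tfrac12e^{|h|/2}&&(h\to-\infty).
\end{aligned}\tag{13}
$$

So $\phi$ is continuous, $\phi'(0)=1$, and $\tau\phi(h)-h\to-\infty$ as $|h|\to\infty$. The remaining assertions of Part 1 follow.

*Part 2.* Let $E'=E(1-z)$ and $q=e^{-\pi K/K'}=e^{-2\pi^2/a}$. The classical Fourier series [16, §22.11]

$$
{\rm dn}^2\Big(\frac{2K'y}a\,\Big|\,1-z\Big)=\frac{E'}{K'}+\frac{2\pi^2}{K'^2}\sum_{n\ge1}\frac{nq^n}{1-q^{2n}}\cos\frac{2\pi ny}a
$$

and Legendre's relation $EK'+E'K-KK'=\pi/2$ turn (12) into

$$
\kappa_a(y)=\frac K{\pi^2}\left(E-K+K\,{\rm dn}^2\Big(\frac{2K'y}a\,\Big|\,1-z\Big)\right).
$$

The function ${\rm dn}^2$ here equals $1$ at $y=0$ and equals $z$ at $y=a/2$. This proves Part 2.

*Part 3.* As $\tau\to\infty$, the maximisers in (2) tend to $+\infty$. By (13) the problem reduces to maximising $4\tau-32\tau(1+o(1))e^{-h}-h$, whose maximum is $4\tau-\log(32\tau)-1+o(1)$.

As $\tau\to0$, the maximisers tend to $-\infty$. The problem reduces to maximising $a-\frac\tau2(1+o(1))e^{a/2}$, whose maximum is $2\log(4/\tau)-2+o(1)$.

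Finally, write

$$
\mathcal I_{\rm q}(1+\delta)=\sup_h\{\delta h-(1+\delta)(h-\phi(h))\}.
$$

Fix $s\in(0,1)$ and put $h_\delta=2\pi^2/\log(1/|\delta|)$. By (13), the choice $h=(1-s)h_\delta\,{\rm sgn}\,\delta$ gives the value $(1-s+o(1))|\delta|h_\delta$.

For the upper bound, let $\delta$ be small. The expression in braces is negative for $|h|\ge1$, because $(h-\phi(h))/|h|$ is bounded below there by a positive constant. It is also negative for $(1+s)h_\delta\le|h|\le1$, because there $h-\phi(h)$ is at least a constant times $|\delta|^{1/(1+s)}$. For the remaining $h$ it is at most $(1+s)|\delta|h_\delta$. Since $s$ is arbitrary, $\mathcal I_{\rm q}(1+\delta)\sim|\delta|h_\delta$. $\square$
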